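# Reusing Definitions Can Be Non-Elementarily Expensive in Unfold/Fold Synthesis from WS1S

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfold/fold strategy of Fioravanti, Pettorossi, and Proietti turns a WS1S formula into a terminating definite logic program. It leaves open the order of the arguments of a new predicate, and this order decides which old definitions can be reused. We show that this choice can change the number of definitions from linear to non-elementary, and that the bad choice is to reuse whenever possible. This happens for a family of formulas with four set variables and without successor, ordering, equality, or set quantifiers. We also give a folding test which never needs more definitions than any run of the strategy. On a second family it needs linearly many, while every run needs non-elementarily many. The lower bounds concern the strategy as specified, without subsumption, determinization, or minimization.

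## 1 Introduction

The Weak Monadic Second Order theory of one successor (WS1S) is decidable, but not in elementary time [8]. Its decision procedures may nevertheless behave well on easier fragments. For instance, the automata-based procedure is elementary on Presburger arithmetic [3].

Fioravanti, Pettorossi, and Proietti [6] gave a synthesis and decision method for WS1S based on unfold/fold transformations. Their strategy introduces a definition for each conjunction produced by unfolding, unless a variant of that definition is already available. They prove that it terminates, but do not study its cost.

The strategy does not say in which order the arguments of a new predicate are listed, and the variant test depends on this order. An *ordered* run keeps the order of the head of the clause being folded. A *greedy* run chooses an order that makes the test succeed, whenever there is one. Greedy runs compare clause bodies up to renaming, as later transformation algorithms also do [2].

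We ask whether this choice matters. A predicate with $k$ arguments has only $k!$ argument orders, so one might expect a factor of about $k!$, in favour of greedy runs. This is not the case.

Let $\mathit{tow}(0)=1$ and $\mathit{tow}(n+1)=2^{\mathit{tow}(n)}$. Call a WS1S formula *monadic* if it has no set quantifier and all its atomic subformulas are of the form $N\in S$, with $N$ a variable. We prove three results.

(1) On monadic formulas with a bounded number of variables, ordered runs have linearly many definitions (Theorem 1).

(2) There are such formulas, of length $O(n)$, on which *every* greedy run has at least $\mathit{tow}(n)/24$ definitions (Theorem 2).

(3) A stronger syntactic test for folding is correct and, on every WS1S formula, needs no more definitions than any run of the original strategy (Theorem 3). On a family of formulas that use $\leq$, it needs $O(n)$ definitions, while every run, greedy or not, needs at least $\mathit{tow}(n)/24$ (Theorem 4).

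Result (2) does not come from the complexity of WS1S. Over a fixed set of variables there are only finitely many inequivalent monadic formulas, so all subformulas of our examples have minimal automata of bounded size. The blow-up is created by folding. Reuse makes the arguments of a symmetric predicate remember a linear order that the formula never mentions, and nested negations then distinguish the first order properties of that order.

## 2 The Unfold/Fold Transformation Strategy and Its Runs

We recall what we need from [6]. WS1S formulas are built by $\neg$, $\wedge$, and $\exists$ from atoms $n_1\leq n_2$ and $n\in S$. Individual terms are built from $0$, $s$, and individual variables, and set variables range over finite sets of natural numbers. A set is represented by a list over $\{\mathtt y,\mathtt n\}$ with $\mathtt y$ at the positions of its elements. The program *NatSet* defines the *type atoms* $\mathit{nat}(N)$ and $\mathit{set}(S)$ by structural recursion, and has the clauses

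$$0\leq N\leftarrow\qquad s(M)\leq s(N)\leftarrow M\leq N\qquad 0\in[\mathtt y|S]\leftarrow\qquad s(N)\in[B|S]\leftarrow N\in S.$$

A *basic literal* is a literal with predicate $\leq$ or $\in$. Clause bodies are regarded as sets of literals. A variable of a clause is *existential* if it is not in the head.

The typed Lloyd-Topor transformation turns a formula $\varphi$ into a *hierarchy* $D_1,\dots,D_s$ of definitions. It removes double negations and introduces a predicate for each negated conjunction or negated existential formula. The last clause defines $\varphi$. The body $B_i$ of $D_i$ consists of a type atom for each variable, basic literals, and negated atoms of earlier predicates. The arguments of these atoms and of the heads are distinct variables. Our results hold however these arguments are ordered.

---

**The Unfold/Fold Transformation Strategy** [6].

For $i=1,\dots,s$, perform *stage* $i$. Add $D_i$ to the set *Defs*, and apply the following two steps to each unprocessed definition until none is left.

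(1) *Unfolding.* By unfolding the type atoms, replace in all possible ways each variable $N$ by $0$ or $s(N)$, and each variable $S$ by $[\,]$, $[\mathtt y|S]$, or $[\mathtt n|S]$. Unfold every other literal once, and evaluate the ground literals.

(2) *Definition-Folding.* For each resulting non-unit clause $H\leftarrow B$, list the non-existential variables of $B$ in some order $\bar Z$. Add $\mathit{newp}(\bar Z)\leftarrow B$ to *Defs*, unless it is a variant of a clause of *Defs* apart from the head predicate. Fold the whole body $B$.

At the end of the stage, replace the clauses of each nullary predicate $p$ by $p\leftarrow$ if $p$ is true, and delete them otherwise.

---

The test in Step (2) is against all definitions introduced so far, as property (d) in the termination proof of [6] requires.

By Theorems 3–5 of [6] and their proofs, every run terminates. Moreover, after each stage the generated clauses terminate on ground queries, and they compute for each predicate of *Defs* the relation given by its definition. The *number of definitions* of a run is the final size of *Defs*.

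Let $A$ be an atom whose predicate is defined in *Defs* and whose arguments are distinct variables. We write $\mathit{body}(A)$ for the body of that definition, renamed so that its head is $A$. It is determined up to the names of the existential variables. We say that $A$ *fits* $H\leftarrow B$ if its variables are the non-existential variables of $B$ and $\mathit{body}(A)=B$. Step (2) always produces a clause $H\leftarrow A$ where $A$ fits.

A run is *ordered* if $\bar Z$ always follows the order of occurrence in $H$, and the folded clause is $H\leftarrow p(\bar Z)$, where $p$ is the predicate of the earliest variant in *Defs*.

A run is *greedy* if Step (2) adds a definition only when no atom of an existing definition fits. All its other choices are arbitrary. It is a legitimate run, since $\bar Z$ can be taken to be the argument list of a fitting atom.

**Example 1.** For the formula $M\in X\wedge N\in Y$, unfolding produces, among others, the clauses

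1. $d([\mathtt y|X],[\mathtt y|Y],0,s(N))\leftarrow \mathit{set}(X)\wedge\mathit{set}(Y)\wedge\mathit{nat}(N)\wedge N\in Y$
2. $d([\mathtt y|X],[\mathtt y|Y],s(M),0)\leftarrow \mathit{set}(X)\wedge\mathit{set}(Y)\wedge\mathit{nat}(M)\wedge M\in X$

An ordered run uses two predicates for these bodies. A greedy run uses one, and folds them into $g(X,Y,N)$ and $g(Y,X,M)$. Both runs also introduce

3. $t(X,Y)\leftarrow\mathit{set}(X)\wedge\mathit{set}(Y)$

and the greedy run derives, say,

4. $g([\mathtt y|X],[\mathtt y|Y],0)\leftarrow t(X,Y)$

In the greedy program, a successful computation enters $t$ as $t(X,Y)$ if $M<N$, and as $t(Y,X)$ if $N<M$. These atoms are equivalent, but later stages treat them as different. □

## 3 The Definitions Generated by a Run

In this section we describe the bodies that arise in an arbitrary run.

A *prefix of depth* $\ell\geq1$ is a substitution $u$ which treats each variable of its domain in one of two ways.

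- The variable is *open*: $N$ is mapped to $s^\ell(N)$, or $S$ is mapped to $[b_0,\dots,b_{\ell-1}|S]$.
- The variable is *closed*: for some $j<\ell$, $N$ is mapped to $s^j(0)$, or $S$ is mapped to $[b_0,\dots,b_{j-1}]$. In the first case $j$ is the *value* of $N$.

Here each $b_j$ is $\mathtt y$ or $\mathtt n$. The numbers $0,\dots,\ell-1$ are the *positions* of $u$. A prefix of depth 1 is a *letter*. A prefix of depth $\ell+1$ is uniquely a composition $ua$, where $u$ has depth $\ell$ and $a$ is a letter on the open variables of $u$.

Let $A$ be a defined atom with at least one variable open in $u$. We denote by $\mathit{Res}(A,u)$ the set of atoms reached from $Au$ by exactly $\ell$ resolution steps with the generated clauses. Because of the type atoms, a generated clause passes every variable of its head to its body. Hence no unit clause applies during these steps, and the arguments of each atom of $\mathit{Res}(A,u)$ are the open variables of $A$, in some order.

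Let $B$ be the body of a definition and $u$ a prefix of depth $\ell$ on all its variables. We obtain $B/u$ from $Bu$ as follows.

(i) A ground literal is deleted if it is true. If it is false, $B/u$ is undefined.

(ii) A non-ground type atom or basic literal is unfolded $\ell$ times. If it succeeds on the way, it is deleted. If it fails, $B/u$ is undefined.

(iii) A non-ground literal $\neg Au$, where $A$ is a defined atom, is replaced by the literals $\neg A'$ with $A'\in\mathit{Res}(A,u)$.

Thus $B/u$ is equivalent to $Bu$, if we read "undefined" as false. Its variables are the open variables of $B$, and each of them remains existential or non-existential as in $B$.

**Lemma 1.** In every run the following hold.

(a) Let $B=\mathit{body}(A)$, and let $v$ be a prefix on the variables of $A$ with at least one of them open. The bodies of the atoms of $\mathit{Res}(A,v)$ are exactly the defined $B/u$, where $u$ ranges over the extensions of $v$ to the existential variables of $B$.

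(b) Up to renaming, every defined and nonempty $B_i/u$ is the body of a definition, and every definition added by Step (2) in stage $i$ has such a body.

*Proof.* Step (1) turns a definition $H\leftarrow B$ into the clauses $Ha\leftarrow B/a$, one for each letter $a$ for which $B/a$ is defined. There is no further branching. Indeed, positive literals use the mutually exclusive clauses of *NatSet*, and negative literals use clauses with at most one body atom.

Next, $(B/u)/a=B/(ua)$, and one side is defined iff the other is. This is immediate for type atoms, for basic literals, and for literals made ground by $u$. Consider any other literal $\neg A$. If $Aua$ is not ground, we use

$$\mathit{Res}(A,ua)=\bigcup_{A'\in\mathit{Res}(A,u)}\mathit{Res}(A',a).$$

If $Aua$ is ground, it has a refutation iff $A'a$ has one for some $A'\in\mathit{Res}(A,u)$.

Finally, every definition is processed, and every nonempty $B/a$ is folded into an atom with that body. Now (a) and the first part of (b) follow by induction on the depth. The second part of (b) follows by induction on the order in which definitions are added. □

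## 4 Ordered Runs on Monadic Formulas

Let $u$ be a prefix. The *colour* of a position $j$ is the set of the set variables whose list has $\mathtt y$ at $j$. The *profile* of $u$ consists of the set of open variables, the colour of the value of each closed individual variable, and the set of the colours of all positions. With $m$ set variables and $k$ individual variables, the number of profiles is at most

$$c(m,k)=2^{m+2^m}(2^m+1)^k .$$

**Theorem 1.** Let $\varphi$ be a monadic formula with $m$ set variables, or the existential closure of such a formula. Suppose that its hierarchy has $s$ clauses, each with at most $k$ individual variables. Then an ordered run has at most $s\,(1+c(m,k))$ definitions, each of which generates at most $3^m2^k$ clauses.

*Proof.* Let $A_i$ be the head of $D_i$. We prove two claims by induction on $i$.

(A) $B_i/u$, and whether it is defined, depend only on the profile of $u$.

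(B) If $i<s$, then $\mathit{Res}(A_i,v)$ depends only on the profile of $v$.

For (A), we inspect the literals of $B_i$. A type atom remains iff its variable is open. An atom $N\in S$ is decided by the colour of the value of $N$ if $N$ is closed. It fails if $N$ is open and $S$ is closed, and it remains unchanged if both are open.

Consider a literal $\neg A$, where $A$ is a defined atom. The profile of $u$ determines that of its restriction to the variables of $A$. If $Au$ is not ground, we apply (B) to an earlier clause. If $Au$ is ground, it is an instance of a monadic formula. By structural induction, the truth of such a formula depends only on the colours of the values of its free individual variables and on the set of colours of all natural numbers. That set consists of the colours of the positions and the empty colour.

For (B), the existential variables of $D_i$ are individual variables. In an extension of $v$, each of them is independently left open or given any position as its value. So the profile of $v$ determines the set of profiles of its extensions. By (A) and Lemma 1(a), it determines the bodies of the atoms of $\mathit{Res}(A_i,v)$.

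In an ordered run, each of these atoms is determined by its body. Its arguments are the open variables of $A_i$, in their order in $A_i$. Its predicate is that of the earliest definition which, up to renaming, has these arguments and this body. This proves (B).

A definition added in stage $i$ has a body $B_i/u$, and its argument order is inherited from $A_i$. No two such definitions are variants. By (A), there are at most $c(m,k)$ of them. Finally, a definition generates at most one clause per letter. □

## 5 The Cost of Greedy Folding

We first show that any subformula whose residual atoms reveal a linear order leads to a non-elementary number of definitions. Then we exhibit a monadic subformula that does so in every greedy run.

A *block* is a formula $\exists\bar Z(\lambda_1\wedge\dots\wedge\lambda_r)$, where $r\geq2$, $\bar Z$ may be empty, and each $\lambda_j$ is a basic literal or a negated block. The hierarchy of a negated block has one clause for each occurrence of a block in it, and one final clause. For an occurrence $\theta$, we write $\mathit{Res}(\theta,w)$ for $\mathit{Res}(A,w)$, where $A$ is the head of its clause.

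We fix an individual variable $R$ and set variables $X,Y,U,V$, none of which is quantified in our blocks. A *test prefix* is a prefix in which

- $R,X,Y,U,V$ are open, and all other variables are closed, and
- $X$ and $Y$ have $\mathtt y$ at every position.

The entries of $U$ and $V$ give each position one of four *labels*, which we write $\langle$, $\rangle$, $\bullet$, and $\#$. We denote the values of $M,N,M',N'$ by $\mu,\nu,\mu',\nu'$. When we say that $\mathit{Res}(\theta,w)$ *determines* a quantity, we mean that the quantity is a function of $\mathit{Res}(\theta,w)$, once the run, the occurrence, and the depth are fixed.

Let $\kappa(M,N)$ be a block whose free variables are $M,N,X$, and possibly $R$ and $Y$. In its occurrences, $M$ and $N$ may be renamed. We say that $\kappa$ *compares* in a run if, for each depth, there is a strict linear order $\prec$ on the positions with the following property: for every occurrence of $\kappa$, on the test prefixes with $\mu\neq\nu$, the set $\mathit{Res}(\kappa,w)$ determines whether $\mu\prec\nu$.

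The *guarded blocks* with *guard* $S\in\{X,Y,U,V\}$ are the following, where $M$, $N$, and the individual variables $\bar N$ differ from $R$.

(G1) $R\in S\wedge N\in U$ and $R\in S\wedge N\in V$.

(G2) $R\in S\wedge\neg\kappa(M,N)$.

(G3) $\exists\bar N(R\in S\wedge\neg\theta_1\wedge\dots\wedge\neg\theta_r)$, where $r\in\{1,2\}$, $\bar N$ may be empty, and the $\theta_j$ are guarded blocks whose guards differ from each other and from $S$.

The guards let us tell which subformula a literal came from.

**Lemma 2.** Let $w$ be a test prefix. If $\theta$ has form (G2), then $\mathit{Res}(\theta,w)$ determines $\mathit{Res}(\kappa,w)$. If $\theta$ has form (G3), then $\mathit{Res}(\theta,w)$ determines the set of tuples

$$\big(\mathit{Res}(\theta_1,w'),\dots,\mathit{Res}(\theta_r,w')\big),$$

where $w'$ ranges over the test prefixes obtained from $w$ by giving arbitrary positions as values to $\bar N$.

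*Proof.* Let $B$ be the body of the clause for $\theta$. For (G2), $\mathit{Res}(\theta,w)$ is a single atom, and the negative literals of its body $B/w$ list $\mathit{Res}(\kappa,w)$.

For (G3), each $B/w'$ is defined, because the guard remains unchanged and each $\theta_j$ contains the open variable $R$. By Lemma 1(a), the $B/w'$ are exactly those bodies of atoms of $\mathit{Res}(\theta,w)$ that have no existential variable. The negative literals of $B/w'$ list the union of the sets $\mathit{Res}(\theta_j,w')$.

By Lemma 1(a) again, the body of an atom of $\mathit{Res}(\theta_j,w')$ contains exactly one literal of the form $R\in S'$, and $S'$ is the guard of $\theta_j$. So the union can be split into its $r$ parts. □

A guarded block $\theta$ *records* a quantity if $\mathit{Res}(\theta,w)$ determines it, for each occurrence of $\theta$ and each run in which $\kappa$ compares. Write $\mu\lhd\nu$ if $\mu\prec\nu$ and the labels of $\mu$ and $\nu$ differ.

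**Lemma 3.** Let $\chi_1,\dots,\chi_q$ be first order formulas without equality about the positions, built from label tests and atoms $M\lhd N$ with distinct variables. For every guard $S$, some guarded block with guard $S$ records their truth values. Its free individual variables are $R$ and those of $\chi_1,\dots,\chi_q$.

*Proof.* If two quantities can be recorded with every guard, so can their pair, by (G3) with $\bar N$ empty and Lemma 2. A block that records a quantity also records every function of it. This handles tuples and Boolean connectives.

For the first block in (G1), $\mathit{Res}$ is nonempty iff $U$ has $\mathtt y$ at $\nu$. The same holds for the second block and $V$. So labels can be recorded.

The truth of $\mu\lhd\nu$ is a function of the two labels and of $\mathit{Res}(\kappa,w)$, since different labels imply $\mu\neq\nu$. The set $\mathit{Res}(\kappa,w)$ is recorded by (G2).

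Finally, if $\theta$ records $\chi$ and has a guard other than $S$, then $\exists N(R\in S\wedge\neg\theta)$ records $\exists N\chi$, by Lemma 2. □

**Lemma 4.** For each $\kappa$ there are guarded blocks $\psi_n$ of length $O(n)$, with a bounded number of variables, which have the following property. Every run on $\neg\psi_n$ in which $\kappa$ compares has at least $\mathit{tow}(n)/24$ definitions and outputs at least that many clauses. The bound on definitions also holds for such runs on the existential closure of $\neg\psi_n$.

*Proof.* Let $\mathcal H_0=\{0,1\}$, and let $\mathcal H_{i+1}$ be the set of nonempty subsets of $\mathcal H_i$. By induction, $|\mathcal H_i|\geq\mathit{tow}(i)+1$. Listing the elements of each set in some fixed order, define

$$\mathit{code}(0)=\langle\,\rangle,\qquad \mathit{code}(1)=\langle\bullet\rangle,\qquad \mathit{code}(\{h_1,\dots,h_r\})=\langle\,\mathit{code}(h_1)\cdots\mathit{code}(h_r)\,\rangle .$$

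The outer brackets of the code of an element of $\mathcal H_i$ form a *pair of level* $i$.

Fix $n$, and a depth $\ell$ that is at least twice the length of every code of an element of $\mathcal H_n$. We consider only test prefixes of depth $\ell$ whose labels, *read in the order* $\prec$, spell such a code, with one $\#$ between consecutive symbols and further $\#$'s at the end.

Two positions not labelled $\#$ satisfy $\mu\prec\nu$ iff $\mu\lhd j\lhd\nu$ for some position $j$ labelled $\#$. They are equal iff neither precedes the other. By restricting variables to these positions, Lemma 3 therefore applies to every first order property of the code, with its order and labels. Below, "follows" means "is the next symbol of the code after".

Let $\mathit{val}_i(\mu,\nu)=h$ if $(\mu,\nu)$ is a pair of level $i$ that delimits $\mathit{code}(h)$, and let $\mathit{val}_i(\mu,\nu)=\bot$ otherwise. We construct $\psi_i(M,N)$ recording $\mathit{val}_i$. Its guard $S_i$ is $X$ for even $i$ and $Y$ for odd $i$.

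A pair of level 0 is an opening bracket and a later closing bracket with no bracket between them. Its value is 1 iff a $\bullet$ lies between them. So $\psi_0$ exists by Lemma 3.

We claim that $(\mu,\nu)$ is a pair of level $i+1$ iff the following hold.

(a) $\mu$ is an opening bracket, $\nu$ is a closing bracket, and $\mu\prec\nu$.

(b) For some pair $(\mu',\nu')$ of level $i$, $\mu'$ follows $\mu$.

(c) For some pair $(\mu',\nu')$ of level $i$, $\nu$ follows $\nu'$.

(d) For no pair $(\mu',\nu')$ of level $i$ does $\mu'$ follow an opening bracket that lies strictly between $\mu$ and $\nu$.

Indeed, an opening bracket has level $i+1$ iff it is followed by an opening bracket of level $i$, and symmetrically for closing brackets. So (a)–(d) say that $\mu$ is the last opening bracket of level $i+1$ before the closing bracket $\nu$ of that level. Since pairs of equal level delimit disjoint intervals, the claim follows. For such a pair, $\mathit{val}_{i+1}(\mu,\nu)$ is the set of values $\mathit{val}_i(\mu',\nu')\neq\bot$ with $\mu\prec\mu'\prec\nu$.

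Apart from $\mathit{val}_i$, this description uses five first order properties of $\mu,\nu,\mu',\nu'$: condition (a), the three "follows" conditions, and $\mu\prec\mu'\prec\nu$. *They do not depend on $i$.* Let $\eta$ be a block with guard $U$ that records them, and define

$$\psi_{i+1}(M,N)=\exists M'\,\exists N'\,\big(R\in S_{i+1}\wedge\neg\eta(M,N,M',N')\wedge\neg\psi_i(M',N')\big).$$

By Lemma 2, $\psi_{i+1}$ records $\mathit{val}_{i+1}$. Each step adds a fixed number of symbols, and the names of bound variables can be reused.

For $h\in\mathcal H_n$, let $w_h$ spell $\mathit{code}(h)$, with $M$ and $N$ at the outer brackets. The sets $\mathit{Res}(\psi_n,w_h)$ are pairwise distinct. Hence so are the bodies $B_s/w_h$, where $B_s$ is the last body of the hierarchy. By Lemma 1(b), each of them is a renaming of the body of a definition. They all have the same variables, namely $R$ and at most four set variables. So one definition accounts for at most $4!=24$ of them. This count does not depend on whether these variables are existential.

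For the open formula $\neg\psi_n$, these definitions are not nullary. Each generates a clause for any letter that leaves all its variables open, and this clause belongs to the output. □

Now let $\delta(M,N)$ be the monadic block

$$R\in X\wedge R\in Y\wedge M\in X\wedge N\in Y,$$

and let $\varphi_n$ be the formula $\neg\psi_n$ for $\kappa=\delta$. A run may swap the arguments of a symmetric predicate at every step, so the order it reveals need not be $<$. The next lemma shows that it is still a linear order.

**Lemma 5.** The block $\delta$ compares in every greedy run on $\varphi_n$ or on its existential closure.

*Proof.* Consider the following bodies, both without existential variables:

$$E=\{\mathit{nat}(R),\mathit{set}(X),\mathit{set}(Y),R\in X,R\in Y\},\qquad F=E\cup\{\mathit{nat}(N),N\in Y\}.$$

No body of the hierarchy is a renaming of $E$ or $F$. Indeed, its only bodies without negative literals are those of (G1), with two individual variables and two membership atoms, and those of $\delta$, with four membership atoms.

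By Lemma 1(b) and greediness, the run therefore has exactly one definition for $E$ and exactly one for $F$. They are shared by all occurrences of $\delta$. Listing arguments in a convenient order, we write their heads as $t(R,X,Y)$ and $g(R,X,Y,N)$.

The only renaming that preserves $F$ is the identity. The only other renaming that preserves $E$ swaps $X$ and $Y$. Put $t_0=t(R,X,Y)$ and $t_1=t(R,Y,X)$. For some $\alpha,\beta\in\{0,1\}$, the run generates

$$
\begin{aligned}
g(s(R),[\mathtt y|X],[\mathtt y|Y],s(N))&\leftarrow g(R,X,Y,N)\\
g(s(R),[\mathtt y|X],[\mathtt y|Y],0)&\leftarrow t_\alpha\\
t(s(R),[\mathtt y|X],[\mathtt y|Y])&\leftarrow t_\beta
\end{aligned}
$$

and no other clauses with these heads.

Take any occurrence of $\delta$ and a test prefix $w$ of depth $\ell$. Put $\varepsilon(j)=(\alpha+\beta(\ell-1-j))\bmod 2$.

If $\mu<\nu$, then by Lemma 1(a) the atom reached after $\mu+1$ steps is an instance of $g(R,X,Y,N)$. The three clauses then give $\mathit{Res}(\delta,w)=\{t_{\varepsilon(\nu)}\}$.

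If $\nu<\mu$, the atom reached after $\nu+1$ steps is an instance of $g(R,Y,X,M)$. The same clauses apply with $X$ and $Y$ swapped, so $\mathit{Res}(\delta,w)=\{t_{1-\varepsilon(\mu)}\}$.

Build a list by inserting $j=0,\dots,\ell-1$ in turn, at the right end if $\varepsilon(j)=0$ and at the left end otherwise. Let $\prec$ be the order of this list. For $\mu\neq\nu$, we have $\mu\prec\nu$ iff $\mathit{Res}(\delta,w)=\{t_0\}$. □

**Theorem 2.** The formulas $\varphi_n$ are monadic and have length $O(n)$, four set variables, and a bounded number of individual variables.

(i) Every ordered run on $\varphi_n$ has $O(n)$ definitions and outputs $O(n)$ clauses.

(ii) Every greedy run on $\varphi_n$ has at least $\mathit{tow}(n)/24$ definitions and outputs at least that many clauses.

Both bounds on definitions also hold when the strategy is used to decide the existential closure of $\varphi_n$.

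*Proof.* Point (i) follows from Theorem 1, and Point (ii) from Lemmas 4 and 5. These results also cover the closures. □

**Remark.** Point (ii) still holds if, after each stage, we delete all generated clauses that occur in no refutation. Lemma 1(a) then holds with $B/u$ restricted to satisfiable bodies, since a sequence of steps leading to a satisfiable body passes only through satisfiable ones. The lower bound needs only the presence of the defined bodies $B/w$, for test prefixes $w$, and these are satisfiable. For a guarded block, put $R$ in its guard and in no other set, which falsifies each negated subformula. For $\delta$, put $R$ in $X$ and $Y$. For $\varphi_n$, put $R$ in no set.

## 6 Folding Modulo Expansions

Greedy runs identify two definitions that differ by a permutation of arguments, but they do not identify $t(X,Y)$ with $t(Y,X)$ inside a later body. We now give a test that does both.

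Let $B$ be a body with existential variables $\bar Z$. Its *expansion* $\mathit{exp}(B)$ is the formula $\exists\bar Z\,B'$, where $B'$ is obtained by replacing each defined atom $A$ by $\mathit{exp}(A)=\mathit{exp}(\mathit{body}(A))$. The recursion ends because a body mentions only predicates of earlier stages. At every level of nesting, we disregard the order and multiplicity of conjuncts, the order of the variables in $\bar Z$, and the names of bound variables. We make no other identification.

---

**The Expansion Strategy.** Proceed as in Section 2, with Step (2) replaced by the following.

(2′) For each non-unit clause $H\leftarrow B$, look for an atom $A$ of an existing definition, on the non-existential variables of $B$, such that $\mathit{exp}(A)=\mathit{exp}(B)$. If there is none, add a new definition $A\leftarrow B$. Replace the clause by $H\leftarrow A$.

---

Expansions need not be written out. One can store, for each two predicates, the permutations of arguments under which their expansions agree. Two bodies with $k$ variables are then compared by trying at most $k!$ bijections and looking up the entries for their literals.

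Step (2′) may replace literals by equivalent ones before folding, so we prove its correctness directly.

**Theorem 3.** On every WS1S formula the expansion strategy terminates, and it outputs a definite program that computes the formula and terminates on ground queries. In each stage it adds no more definitions than any run of the original strategy on the same hierarchy.

*Proof.* Let $e$ be an expansion, and let $a$ be a letter on its free variables and its outer variables $\bar Z$. Define $e/a$ in the same way as $B/a$, with the following version of Point (iii). A conjunct $\neg e'$ with an open free variable is replaced by all the defined $\neg(e'/a')$, where $a'$ agrees with $a$ on the free variables of $e'$.

This operation does not depend on any run, and it commutes with renaming. By induction on nesting, the conjunction of $e/a$ is equivalent to the conjunction of $e$ instantiated by $a$.

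Let $\mathcal E_i$ be the least set that contains $\mathit{exp}(B_1),\dots,\mathit{exp}(B_i)$ and, together with $e$, contains every defined and nonempty $e/a$. Its elements are taken up to renaming of free variables. We show by induction on $i$, first for the original strategy and then for the expansion strategy, that stage $i$ terminates with the following properties.

(a) A definition $H\leftarrow B$ generates a clause for a letter $a$ iff $\mathit{exp}(B)/a$ is defined. That clause is $Ha\leftarrow$ if $\mathit{exp}(B)/a$ is empty. Otherwise it is $Ha\leftarrow A$, with $\mathit{exp}(A)=\mathit{exp}(B)/a$.

(b) The expansions of the definitions in *Defs* are exactly the elements of $\mathcal E_i$.

(c) A ground atom of a defined predicate has a refutation iff the corresponding instance of its expansion is true.

A body processed in stage $i$ mentions only earlier predicates. By (a) and (c) for these predicates, $\mathit{exp}(B/a)=\mathit{exp}(B)/a$. Both (2) and (2′) preserve expansions, so (a) holds.

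It follows that every definition has its expansion in $\mathcal E_i$, and that (b) holds once all definitions are processed. The original strategy terminates, so $\mathcal E_i$ is finite. Step (2′) adds only expansions that are not yet represented, so the expansion strategy terminates too.

For (c), every generated clause is true when atoms are read as their expansions. This gives one direction. Conversely, suppose that an instance of an expansion $e$ is true, and choose witnesses for $\bar Z$. The arguments and witnesses are well typed, and their outer symbols form a letter $a$. Then $e/a$ is defined, and its conjunction is true of the remaining terms. If it is empty, a unit clause applies. Otherwise the remaining terms have smaller total size, and we conclude by (a) and induction on that size. The simplification of nullary predicates preserves the least model.

Ground queries terminate, because each step with a non-nullary predicate shortens or drops every argument, and nullary predicates have only unit clauses.

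Finally, in stage $i$ Step (2′) adds exactly one definition for each element of $\mathcal E_i\setminus(\mathcal E_{i-1}\cup\{\mathit{exp}(B_i)\})$, where $\mathcal E_0=\emptyset$. By (b), Step (2) adds at least one for each. □

In particular, the expansion strategy has $O(n)$ definitions on $\varphi_n$. Our last result shows that no way of choosing argument orders can replace it.

**Theorem 4.** There are WS1S formulas $\varphi'_n$ of length $O(n)$ on which the expansion strategy has $O(n)$ definitions, while every run of the original strategy has at least $\mathit{tow}(n)/24$.

*Proof.* Consider the blocks

$$\sigma:\ K\in X\wedge K'\in X,\qquad \rho:\ M\leq N\wedge K\in X,\qquad \rho':\ \neg(M\leq N)\wedge K'\in X .$$

Let $\gamma(M,N)$ be $\exists K\,\exists K'(\neg\sigma\wedge\neg\rho\wedge\neg\rho')$, and let $\varphi'_n$ be $\neg\psi_n$ for $\kappa=\gamma$.

*Lower bound.* By Lemma 4, it is enough to show that $\gamma$ compares in every run, with the order $<$. Fix an occurrence of $\gamma$, with body $B$, and a depth. Let $w$ be a test prefix, and extend it to $u$ by leaving $K$ and $K'$ open. By Lemma 1(a), $B/u$ is the only body with two existential variables among the bodies of the atoms of $\mathit{Res}(\gamma,w)$. So $\mathit{Res}(\gamma,w)$ determines $B/u$ up to the names of $K$ and $K'$.

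This body has two negative literals. The one from $\sigma$ has the arguments $K,K',X$, in an order that does not depend on $w$. It therefore tells us which variable is $K$. The other has two arguments, and it contains $K$ if $\mu\leq\nu$ and $K'$ otherwise.

*Upper bound.* Fix any run of the original strategy. By Lemma 1(b) and Point (b) in the proof of Theorem 3, it is enough to bound by a constant, for each $i$, the number of expansions $\mathit{exp}(B_i/u)$.

We repeat the induction of Theorem 1, with bodies and atoms replaced by their expansions. That induction used the ordering of the run only to pass from a body to its atom. This step is now immediate, since $\mathit{exp}(A)=\mathit{exp}(\mathit{body}(A))$. It remains to treat the occurrences of $\gamma$, which are the only non-monadic parts of the formula.

The atom $M\leq N$ remains unchanged if both variables are open. It succeeds if only $M$ is closed, and fails if only $N$ is closed. If both are closed, its truth value is one bit that the profile does not give. So for the clauses of $\rho$, $\rho'$, and $\gamma$, the expansion $\mathit{exp}(B_i/u)$ depends only on the profile and this bit.

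We claim that the set of expansions of the atoms of $\mathit{Res}(\gamma,v)$ does not depend on the bit. When the bit is true, $\neg\rho'$ contributes nothing, and $\rho$ behaves as $K\in X$ with its type atoms. When it is false, $\neg\rho$ contributes nothing, and $\rho'$ behaves as $K'\in X$ with its type atoms. Exchanging the bound variables $K$ and $K'$ turns one case into the other. This exchange preserves the expansion of $\sigma$ and the set of profiles of the extensions of $v$. The claim follows.

Finally, $\gamma$ is valid, as $K$ and $K'$ can be chosen outside $X$. So $\gamma$ and the subformulas that contain it are equivalent to monadic formulas, and the argument of Theorem 1 for ground literals applies. The induction therefore goes through for all remaining clauses. □

## 7 Related Work and Conclusions

We have shown that a choice left open in [6] can separate linear from non-elementary behaviour, and that the folding test can be strengthened to do at least as well as every way of making that choice.

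The lower bounds of Meyer [8] and Stockmeyer [10] apply to every decision procedure and use formulas that are hard to decide. Ours apply to one strategy and use formulas that are semantically trivial. Coding nested sets by words, as in Lemma 4, is a standard idea from that line of work (see also [7]). What is new here is that the required linear order is supplied by the transformation itself, whichever folding substitutions it chooses.

Durand-Gasselin and Habermehl [3] bound inductively constructed automata by means of Ehrenfeucht-Fraïssé equivalences. Our profiles are a simple instance of their method. Theorem 2 shows that such bounds can fail when states are shared up to a permutation of variables.

The operation $e/a$ is a form of the formula derivative of Traytel [11], which goes back to Brzozowski [1]. Nested terms are also used as states by Fiedor et al. [5]. Transitions labelled by permutations appear in symmetry reduction [4], and attaching a group of symmetries to each state is an idea from minimal history-dependent automata [9]. The expansion strategy combines these ideas. To our knowledge, neither its comparison with the runs of [6] nor a non-elementary loss caused by reuse up to renaming has been established before.

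The algorithm of De Angelis et al. [2] reuses a definition whenever its body matches up to renaming. It works on clauses without negation, and our lower bounds say nothing about it. Nor do we make any claim about the convention followed by the implementation mentioned in [6]. Our formulas are designed for the purpose, and the constants in our linear bounds are large. We leave open whether the gap of Theorem 2 survives the subsumption and determinization steps suggested as enhancements in [6].
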